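# Competitive Compilation of Lower- and Upper-Bound Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

When a logical constraint is too hard to compile exactly, a neuro-symbolic learner can use a lower-bound and an upper-bound arithmetic circuit (AC) read from the cache of an interrupted model counter. The usual search orders can make these circuits exponentially larger than necessary. For a counter with a fixed branching heuristic, we give a deterministic search order that competes with every other order on every instance. Without component decomposition, it reaches at most *twice the gap* of any partial compilation with at most *twice its size*. With decomposition, the competitor's upper-bound circuit is charged a further factor, the number of simultaneously open components. The guarantee extends to certified gradients and to weights that change during training. No deterministic algorithm that sees only the explored part of the search has a better size factor. We also show that, unless P = NP, no efficient algorithm competes with arbitrary circuits. It is NP-hard to tell whether a CNF formula has a linear-size lower-bound circuit of probability almost one, or whether all its decomposable lower-bound circuits of size $2^{n^{0.99}}$ have probability almost zero.

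## 1 Introduction

Many neuro-symbolic (NeSy) systems learn by differentiating the probability that a logical formula holds [Manhaeve *et al.*, 2018; Xu *et al.*, 2018]. This probability is a *weighted model count* (WMC), and it is usually made differentiable by compiling the formula into an *arithmetic circuit* (AC). For formulas that are too hard to compile, Dierckx *et al.* [2025] proposed the `LUBAC` framework. It interrupts a model counter and extracts two ACs from its cache, one below and one above the true probability. The two ACs also enclose every partial derivative in an interval.

That work leaves three decisions to heuristics: (I) the order in which the search space is traversed; (II) the choice of circuits that balance size against gap, which is posed there as an open optimisation problem; (III) the moment to recompile once the weights have moved. These decisions seem to require foresight. A sub-formula may become useful only after much work below it, that work may be shared with other branches through the cache, and the future weights are unknown.

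Our main result is that foresight is worth little once the branching heuristic is fixed. We divide the current gap among the unexplored sub-formulas, let each accumulate credit in proportion to its share, and expand it when the credit covers its cost. For counters without decomposition, one run of this rule comes within a factor of two, in size and in gap, of *every* point on the Pareto front. During training, the rule certifies every gradient, and its circuits are at most twice as large as the best pair that certifies half the error at the same weights. With decomposition, the competitor's upper-bound circuit is charged a factor $\kappa\le n$, the number of components that can be open at once.

We then determine how far such a guarantee can go. For deterministic algorithms that discover the search graph by expanding it, neither the factor two nor the factor $\kappa$ can be reduced. Under the Small Set Expansion Hypothesis, the two factors of two cannot both be improved in polynomial time, even when the whole graph, with decomposition, is given. Finally, competing with *all* lower-bound circuits is NP-hard, even with nearly exponential slack in size and on formulas whose probability is known to be almost one. The paper is theoretical, and the proofs are in the appendices.

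## 2 Problem Setting & Related Work

**Queries.** A query is a formula $F$ over $n$ boolean variables. A weight vector $w\in[0,1]^n$ makes each variable $x$ true independently with probability $w_x$, and $w_{\neg x}=1-w_x$. We write $P_w$ for this distribution on interpretations. The WMC of $F$ is $P_w[F]$.

**Search Graphs.** A *search graph* for $F$ is a finite rooted acyclic graph whose nodes we call *entries*. An entry $v$ has a branching variable $x$ and one branch for each literal $l\in\{x,\neg x\}$. A branch is either marked $\bot$, or has a set $\mathrm{prop}(v,l)$ of propagated literals and a set $\mathrm{ch}(v,l)$ of child entries. The *scope* of an entry is the set of variables mentioned in or below it. Within a branch, $x$, the variables of the propagated literals and the scopes of the children are pairwise disjoint.

An entry *rejects* an interpretation $I$ if the branch selected by $I$ is marked $\bot$ or has a propagated literal that $I$ falsifies. Otherwise it *sends* $I$ to all children of that branch. Starting from the root, $I$ must meet no rejecting entry exactly when $I$ is a model of $F$.

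A DPLL counter with propagation, decomposition and caching defines such a graph if its branching choice depends only on the residual formula and on fixed data, such as the initial weights. This is what we mean by a *fixed* heuristic. Heuristics and propagation that depend on the search history are not covered.

The graph is discovered by *expanding* entries, which reveals their branches. Each entry has a cost $c(v)>0$, known before it is expanded, and the cost of a set is the sum over its members. Unit costs count cache entries. To count AC nodes instead, $c(v)$ can be found by propagating one step ahead.

**Partial Circuits.** An *exploration* is a set $S$ of entries in which every member other than the root has a parent in $S$. Its *frontier* consists of the entries outside $S$ that are the root or a child of a member.

Run $I$ from the root, letting only the entries of $S$ reject or send it. Let $Z_S(I)$ be the set of frontier entries that it reaches. Then $S$ *refutes* $I$ if an entry of $S$ rejects it in this run, and $S$ *accepts* $I$ if $I$ is not refuted and $Z_S(I)=\emptyset$. The two ACs of $S$ compute

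$$P^{lb}_w(S)=P_w[S\text{ accepts }I],\qquad P^{ub}_w(S)=1-P_w[S\text{ refutes }I].$$

The *width* $\kappa$ of the graph is the largest value of $|Z_S(I)|$. The members of $Z_S(I)$ have disjoint scopes, so $\kappa\le n$. Without decomposition, each branch has at most one child and $\kappa=1$.

As in `LUBAC`, a competitor may choose its two circuits separately. A *pair* $O=(O^{lb},O^{ub})$ consists of two explorations. Its set $G(O)$ of *undecided* interpretations contains those neither accepted by $O^{lb}$ nor refuted by $O^{ub}$. We define

$$\mathrm{gap}_w(O)=P_w[G(O)]=P^{ub}_w(O^{ub})-P^{lb}_w(O^{lb}),$$

$$c(O)=c(O^{lb}\cup O^{ub}),\qquad \|O\|=c(O^{lb}\setminus O^{ub})+\kappa\,c(O^{ub}).$$

Thus $\|O\|\le\kappa\,c(O)$, and $\|O\|=c(O)$ without decomposition. We identify an exploration $S$ with the pair $(S,S)$. Enlarging $S$ can only shrink $G(S)$.

**Example 1.** *A* chain *is a sequence of entries on fresh variables of weight 1. Each false branch is marked $\bot$. Each true branch leads to the next entry, or to no child at the end. Let the root lead with probability $0.6$ to a chain of length 1000, and otherwise to a chain of length 10. With unit costs, the root and the short chain cost 11 and give gap $0.6$. Always expanding the most probable frontier entry takes 1001 expansions to bring the gap below 1.*

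**Related Work.** `Schlandals` tightens its bounds by *Limited Discrepancy Search* (LDS) [Dubray *et al.*, 2024], and `LUBAC` builds on it. `ApproxDPNL` leaves the search order as a parameter [Valentin *et al.*, 2026]. Lou *et al.* [2017] expand the node that contributes most to the gap, and Dang *et al.* [2022] prune probabilistic circuits by their flows. In Markov decision processes, sampling in proportion to the remaining uncertainty is an established heuristic [McMahan *et al.*, 2005; Křetínský and Meggendorfer, 2020]. To our knowledge, none of these methods has been shown to compete with the smallest exploration of a graph with shared nodes.

Our credit argument adapts the primal-dual analysis of covering problems [Bar-Yehuda and Even, 1981; Koufogiannakis and Young, 2013]. A trade-off of the same shape is known for an offline cut problem [Hayrapetyan *et al.*, 2005].

On the negative side, de Colnet and Mengel [2020] exhibit functions that have no small approximating circuit. Leland and Choi [2025] prove that approximating a distribution by a tractable model is NP-hard. We show instead that small lower-bound circuits are hard to find *when they exist*, although the probability is easy to estimate. This parallels the non-automatability of resolution [Atserias and Müller, 2020]. Our proof uses rectangle covers [Bova *et al.*, 2016] and parities on expanders [Urquhart, 1987].

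## 3 Compiling Partial Circuits Competitively

This section first shows that the usual search orders can be far from optimal. It then presents our algorithm and its guarantee.

### 3.1 From Search Orders to Shares of the Gap

Depth-first search takes the more probable branch first. Iteration $d$ of LDS expands the entries reachable with at most $d$ less probable branches.

**Example 2.** *Let all weights be $1/3$ and let $m\ge4$. Take $m$ blocks of $r=\lceil6\ln m\rceil$ entries. A block reads its variables until one is true and then moves to the next block, or accepts after the last block. If all its variables are false, it moves to a common part whose top $m$ levels form a complete binary tree on fresh variables.*

*The blocks cost $mr$ and give gap at most $m(2/3)^r\le1/m$. An exploration that avoids the last block has gap at least $1-1/m$. Depth-first search expands the whole tree before it reaches that block. LDS reaches it in iteration $m-1$, after expanding the tree to depth $m-2$. Both therefore need at least $2^{m-2}$ expansions where $O(m\log m)$ suffice.*

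To guide the search, we divide the probability of each undecided interpretation equally among the frontier entries that it reaches. The *share* of a frontier entry $u$ is

$$s(u)=\sum_{I\in G(S)\,:\,u\in Z_S(I)}\frac{P_w[I]}{|Z_S(I)|}.\tag{1}$$

The shares sum to $\mathrm{gap}_w(S)$.

They can be computed by differentiation. Give each frontier entry an input $V_u=z_u$, and for $v\in S$ let

$$V_v=\sum_{l\text{ not marked }\bot}w_l\prod_{l'\in\mathrm{prop}(v,l)}w_{l'}\prod_{u\in\mathrm{ch}(v,l)}V_u.$$

By induction and disjointness of scopes, the root computes

$$V(z)=\sum_{I\text{ not refuted}}P_w[I]\prod_{u\in Z_S(I)}z_u.$$

This is the lower bound at $z=0$ and the upper bound at $z=1$. Integrating each monomial gives

$$s(u)=\int_0^1\frac{\partial V}{\partial z_u}(t,\dots,t)\,dt,$$

which is Owen's [1972] formula for Shapley values. The integrand has degree less than $\kappa$, so $\kappa$ backward passes give all shares exactly.

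### 3.2 Compilation by Accumulating Credit

Algorithm 1 serves a *request* $(w,\tau)$, with $\tau>0$, by enlarging $S$ until its gap at $w$ is below $\tau$. Both $S$ and the credits $b(u)$ persist between requests. Each iteration expands an entry and the full graph has gap zero, so every call terminates.

**Algorithm 1** Refinement of a partial compilation

```
State: exploration S (initially empty), credits b(u) (initially 0)
1: procedure REFINE(w, τ)
2:     while gap_w(S) ≥ τ do
3:         compute the shares s(u) of the frontier entries
4:         Δ ← min { (c(u) − b(u)) / s(u) : s(u) > 0 }
5:         b(u) ← b(u) + Δ·s(u) for every frontier entry u
6:         expand one entry attaining the minimum and add it to S
7:     end while
8: end procedure
```

Suppose a competitor has at most half our gap. It then decides at least half of the probability that we leave undecided. Each interpretation that it decides, and we do not, reaches our frontier at one of its entries. When $\kappa=1$, at least half of our credit therefore goes to entries that the competitor also pays for. Theorem 1 gives the general statement.

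**Theorem 1.** *Let $\beta>1$. Let Algorithm 1 serve any requests $(w^1,\tau_1),\dots,(w^T,\tau_T)$ on any search graph. Each request may depend on the earlier answers. Let $O$ be any pair in that graph with $\mathrm{gap}_{w^t}(O)\le\tau_t/\beta$ for all $t$. Then the final exploration satisfies*

$$c(S)\le\frac{\beta}{\beta-1}\,\|O\|.\tag{2}$$

(Proof in Appendix A.)

The algorithm knows neither $O$ nor $\beta$. The bound does not depend on the depth of the graph or on the number of requests. It also counts all exploratory expansions, since no entry is discarded.

**Example 3.** *In Example 1, take $\tau=1$. After the root is expanded, the long chain receives 15 units of credit while the short one receives 10. The gap falls to $0.6$ within 26 expansions, and Theorem 1 with $\beta=5/3$ allows $27.5$. In Example 2, the gap falls below $2/m$ within $2mr$ expansions.*

For a single weight vector, $\tau$ only determines when the run stops. One run therefore follows the entire Pareto front.

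**Corollary 1.** *Fix $w$ and run the loop of Algorithm 1 from the empty exploration until the gap is zero. For every pair $O$ and every $\beta>1$, the run passes through an exploration $S$ with*

$$\mathrm{gap}_w(S)\le\beta\,\mathrm{gap}_w(O)\qquad\text{and}\qquad c(S)\le\frac{\beta}{\beta-1}\|O\|.$$

(Proof in Appendix A.)

## 4 Maintaining the Circuits During Learning

This section applies Theorem 1 to gradients, and then to the question of when old entries should be discarded.

### 4.1 Certification of Gradients

Let $\hat P_w$ be the mean of the two bounds of a pair $O$. Write $w[x\leftarrow a]$ for $w$ with $w_x$ replaced by $a$. Dierckx *et al.* [2025, Corollary 1] bound the error of $\partial\hat P_w/\partial w_x$ by

$$\mathrm{gap}_w(O)+\Big(\frac12-w_x\Big)\frac{\partial\,\mathrm{gap}_w(O)}{\partial w_x}.$$

The gap is affine in $w_x$, so this bound equals $\mathrm{gap}_{w[x\leftarrow1/2]}(O)$. Certifying a derivative is thus one more request. We define the *certified error*

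$$\mathrm{err}_w(O)=\max\Big\{\mathrm{gap}_w(O),\ \max_x\mathrm{gap}_{w[x\leftarrow1/2]}(O)\Big\}.$$

Let `CERTIFY`$(w,\tau)$ call `REFINE` with threshold $\tau$ on these $n+1$ weight vectors.

**Corollary 2.** *Let a learner call* `CERTIFY`$(w^t,\tau)$ *at each of its weight vectors $w^1,\dots,w^T$. At every step, $\hat P$ is then within $\tau/2$ of the WMC, and each of its partial derivatives is within $\tau$ of the true one. Moreover, $c(S)\le2\|O\|$ for every pair $O$ with $\mathrm{err}_{w^t}(O)\le\tau/2$ for all $t$.*

(Proof in Appendix B.)

The weights may come from any optimiser, or from a neural network applied to different examples. The competitor is evaluated on the weights that the learner actually visits, and it may know all of them in advance.

### 4.2 Recompilation

Old entries slow down every later gradient step, so a competitor may gain by changing its circuits over time. To model this, charge $c(S)$ for a step that uses exploration $S$, and $R\,c(v)$ for each expansion of $v$, where $R\ge1$ is an integer. A schedule of explorations $O_1,\dots,O_T$, with $O_0=\emptyset$, has *running cost*

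$$\sum_{t=1}^T\Big(c(O_t)+R\,c(O_t\setminus O_{t-1})\Big).$$

This counts the use and construction of circuits, but not the time spent selecting entries. The rent-or-buy principle [Karlin *et al.*, 1988] suggests starting afresh every $R$ steps.

**Theorem 2.** *Call* `CERTIFY`$(w^t,\tau)$ *at every step, and reset $S$ and all credits after every $R$ steps. The running cost, including all repeated expansions, is at most $8\kappa$ times that of any schedule with $\mathrm{err}_{w^t}(O_t)\le\tau/2$ for all $t$.*

(Proof in Appendix B.)

## 5 Limits of Competitive Compilation

This section answers three questions: (I) Can another search order do better? (II) Does it help to know the whole search graph? (III) Can one compete with circuits outside that graph?

**I) Can another search order do better?** Not deterministically. The next theorem includes the case $\beta=2$, and it shows that the factor $\kappa$ is necessary.

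**Theorem 3.** *Let $K\ge2$ and $\kappa\ge1$ be integers, $\beta=K/(K-1)$ and $\eta>0$. Consider a deterministic algorithm that learns about the search graph only by expansions. There are a unit-cost graph of width $\kappa$, a request $(w,\tau)$ and a pair $O$ with $\mathrm{gap}_w(O)\le\tau/\beta$ and $\|O\|=\kappa\,c(O)$, for which serving the request takes the algorithm at least $(1-\eta)\frac{\beta}{\beta-1}\|O\|$ expansions.*

(Proof in Appendix C.)

**II) Does it help to know the whole search graph?** One could compile a large circuit first and prune it afterwards. On graphs with decomposition, this is unlikely to improve both factors of two in the worst case.

**Theorem 4.** *Assume the Small Set Expansion Hypothesis and fix $\eta\in(0,1)$. Given a complete unit-cost search graph, weights $w$ and numbers $s$ and $\varepsilon$, it is NP-hard to distinguish these cases:*

1. *some pair $O$ has $\|O\|\le s$ and $\mathrm{gap}_w(O)\le\varepsilon$;*
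2. *no pair $O$ has $c(O)\le(2-\eta)s$ and $\mathrm{gap}_w(O)\le(2-\eta)\varepsilon$.*

(Proof in Appendix C.)

**III) Can one compete with circuits outside the search graph?** Any tractable circuit $L$ that entails $F$ gives a lower bound. A *DNNF* is a circuit of conjunctions and disjunctions over literals, in which the children of each conjunction share no variables. This class contains d-DNNFs, ordered binary decision diagrams (OBDDs) and the lower-bound circuits of all search graphs. Against this benchmark, almost nothing can be guaranteed.

**Theorem 5.** *Fix $\delta\in(0,1)$. There is a polynomial-time map from 3-CNF formulas $\varphi$ to CNF formulas $F$ with the following properties. The formula $F$ has $n$ variables, all of weight $1/2$, has size polynomial in $n$, and satisfies $P[F]\ge1-1/n$.*

1. *If $\varphi$ is satisfiable, some OBDD $L\models F$ of size $O(n)$ has $P[L]\ge1-1/n$.*
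2. *If $\varphi$ is unsatisfiable, every DNNF $L\models F$ of size at most $2^{n^{1-\delta}}$ has $P[L]\le2^{-n^{1-\delta}}$.*

(Proof in Appendix D.)

In the first case, $L$ and the constant upper bound 1 have linear size and gap at most $1/n$. Suppose a polynomial-time compiler always returns a d-DNNF that entails $F$, and reaches probability above $2^{-n^{1-\delta}}$ whenever such an OBDD exists. Evaluating its output would decide 3-SAT. Unless P = NP, every such compiler therefore captures almost no probability on some formulas for which a linear-size circuit captures almost all of it.

## 6 Extensions of the Algorithm

**Sampling Instead of Computing Shares.** Algorithm 1 passes over the circuit before every expansion, so its running time is quadratic in the final size. For unit costs, sampling avoids this.

Fix $\gamma\in(0,1]$ and work in rounds. A round evaluates both ACs and stops if the gap is below $\tau$. Otherwise it sets $S_0=S$ and draws $\max(1,\lfloor\gamma|S_0|\rfloor)$ independent interpretations from $P_w[\,\cdot\mid G(S_0)]$. For each draw $I$ in turn, if the current $S$ leaves $I$ undecided, it expands a uniformly random member of $Z_S(I)$.

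**Theorem 6.** *Consider one request $(w,\tau)$ with $\tau\le1$, unit costs and $S$ initially empty. Let $\beta>1$, let $\mathrm{gap}_w(O)\le\tau/\beta$, and put $K=\frac{\beta}{\beta-1}\|O\|$. The sampling algorithm always stops with gap below $\tau$. In expectation, it makes at most $(1+\gamma)K$ expansions and $O\big(nK(1/\gamma+\log(2/\tau))\big)$ other arithmetic operations and random choices.*

(Proof in Appendix E.)

**Markov Decision Processes.** An *$\varepsilon$-core* of a Markov decision process is a set of states that every strategy leaves with probability less than $\varepsilon$. Finding a smallest core is NP-hard [Křetínský and Meggendorfer, 2020], even in Markov chains [Ahmadi *et al.*, 2022]. Our credit rule gives a guarantee here as well.

**Corollary 3.** *Let $0<\varepsilon\le1/2$. In a finite Markov decision process given by its successor function, one can deterministically find a $2\varepsilon$-core while expanding at most twice as many states as a smallest $\varepsilon$-core contains.*

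(Proof in Appendix E.)

## 7 Conclusions

For a fixed search graph, one credit rule chooses the search order, approximates the size-gap Pareto front and keeps gradients certified as the weights change. Its loss is a factor of two without decomposition, and its dependence on decomposition is optimal among deterministic algorithms that work by expansions. Competing with all decomposable circuits is NP-hard.

One intermediate benchmark remains open: the best branching heuristic for a counter that merges only identical residual formulas. Theorem 5 does not settle it, because its small OBDD merges inequivalent ones. An experimental comparison with LDS is also left for future work.

## References

[Ahmadi *et al.*, 2022] A. Ahmadi, K. Chatterjee, A. K. Goharshady, T. Meggendorfer, R. Safavi, and Đ. Žikelić. Algorithms and hardness results for computing cores of Markov chains. In *FSTTCS*, 2022.

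[Alon, 2021] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 41, 2021.

[Atserias and Müller, 2020] A. Atserias and M. Müller. Automating resolution is NP-hard. *Journal of the ACM*, 67(5), 2020.

[Bar-Yehuda and Even, 1981] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2(2), 1981.

[Bova *et al.*, 2016] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky. Knowledge compilation meets communication complexity. In *IJCAI*, 2016.

[Dang *et al.*, 2022] M. Dang, A. Liu, and G. Van den Broeck. Sparse probabilistic circuits via pruning and growing. In *NeurIPS*, 2022.

[de Colnet and Mengel, 2020] A. de Colnet and S. Mengel. Lower bounds for approximate knowledge compilation. In *IJCAI*, 2020.

[Dierckx *et al.*, 2025] L. Dierckx, A. Dubray, and S. Nijssen. Learning from logical constraints with lower- and upper-bound arithmetic circuits. In *IJCAI*, 2025.

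[Dubray *et al.*, 2024] A. Dubray, P. Schaus, and S. Nijssen. Anytime weighted model counting with approximation guarantees for probabilistic inference. In *CP*, 2024.

[Hayrapetyan *et al.*, 2005] A. Hayrapetyan, D. Kempe, M. Pál, and Z. Svitkina. Unbalanced graph cuts. In *ESA*, 2005.

[Karlin *et al.*, 1988] A. Karlin, M. Manasse, L. Rudolph, and D. Sleator. Competitive snoopy caching. *Algorithmica*, 3, 1988.

[Koufogiannakis and Young, 2013] C. Koufogiannakis and N. Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. *Algorithmica*, 66, 2013.

[Křetínský and Meggendorfer, 2020] J. Křetínský and T. Meggendorfer. Of cores: A partial-exploration framework for Markov decision processes. *Logical Methods in Computer Science*, 16(4), 2020.

[Leland and Choi, 2025] J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281, 2025.

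[Lou *et al.*, 2017] Q. Lou, R. Dechter, and A. Ihler. Anytime anyspace AND/OR search for bounding the partition function. In *AAAI*, 2017.

[Manhaeve *et al.*, 2018] R. Manhaeve, S. Dumančić, A. Kimmig, T. Demeester, and L. De Raedt. DeepProbLog: Neural probabilistic logic programming. In *NeurIPS*, 2018.

[Manurangsi, 2017] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

[McMahan *et al.*, 2005] H. B. McMahan, M. Likhachev, and G. Gordon. Bounded real-time dynamic programming. In *ICML*, 2005.

[Owen, 1972] G. Owen. Multilinear extensions of games. *Management Science*, 18(5), 1972.

[Urquhart, 1987] A. Urquhart. Hard examples for resolution. *Journal of the ACM*, 34(1), 1987.

[Valentin *et al.*, 2026] T. Valentin, P. Genevès, L. Werner, S. Chlyah, N. Layaïda, and N. Gesbert. DPNL: A DPLL-based algorithm for probabilistic neurosymbolic learning. arXiv:2610.06270, 2026.

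[Xu *et al.*, 2018] J. Xu, Z. Zhang, T. Friedman, Y. Liang, and G. Van den Broeck. A semantic loss function for deep learning with symbolic knowledge. In *ICML*, 2018.

## A Proofs of Theorem 1 and Corollary 1

Let $\chi(u)=\kappa$ on $O^{ub}$, $\chi(u)=1$ on $O^{lb}\setminus O^{ub}$, and $\chi(u)=0$ elsewhere. Then $\sum_u\chi(u)c(u)=\|O\|$.

**Lemma 1.** *For every exploration $S$ and every $w$, the shares satisfy*

$$\sum_u\chi(u)s(u)\ge\mathrm{gap}_w(S)-\mathrm{gap}_w(O).$$

*Proof.* Let $I\in G(S)\setminus G(O)$. We show that the mean of $\chi$ over the nonempty set $Z_S(I)$ is at least 1.

If $O^{lb}$ accepts $I$, then every entry that $I$ reaches in the full graph belongs to $O^{lb}$. Hence $\chi\ge1$ on all of $Z_S(I)$.

Otherwise $O^{ub}$ refutes $I$. Then $I$ is sent along a path inside $O^{ub}$ from the root to a rejecting entry. This path is not contained in $S$, since $S$ does not refute $I$. Its first entry outside $S$ belongs to $Z_S(I)$ and has $\chi=\kappa\ge|Z_S(I)|$.

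By Equation (1),

$$\sum_u\chi(u)s(u)=\sum_{I\in G(S)}\frac{P_w[I]}{|Z_S(I)|}\sum_{u\in Z_S(I)}\chi(u)\ge P_w[G(S)\setminus G(O)].$$

The right side is at least $\mathrm{gap}_w(S)-\mathrm{gap}_w(O)$. ∎

*Proof of Theorem 1.* Consider an iteration during a request $(w,\tau)$. We have $\mathrm{gap}_w(O)\le\tau/\beta\le\mathrm{gap}_w(S)/\beta$. The shares sum to $\mathrm{gap}_w(S)$, so Lemma 1 gives

$$\sum_u\chi(u)s(u)\ge\Big(1-\frac1\beta\Big)\sum_us(u).\tag{3}$$

Multiply by $\Delta\ge0$ and sum over all iterations of all requests. The final credits then satisfy $\sum_u\chi(u)b(u)\ge(1-1/\beta)\sum_ub(u)$.

Line 4 ensures that $b(u)\le c(u)$ always, with equality for $u\in S$. Therefore

$$\Big(1-\frac1\beta\Big)c(S)\le\Big(1-\frac1\beta\Big)\sum_ub(u)\le\sum_u\chi(u)c(u)=\|O\|.$$

The argument concerns only the realised sequence of requests, so they may be chosen adaptively. ∎

*Proof of Corollary 1.* If $\mathrm{gap}_w(O)>0$, apply Theorem 1 with $\tau=\beta\,\mathrm{gap}_w(O)$. Otherwise take $\tau>0$ smaller than every positive gap of the finitely many explorations. In both cases, the call performs an initial part of the same run. ∎

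## B Proofs of Corollary 2 and Theorem 2

*Proof of Corollary 2.* Gaps never increase as $S$ grows, so $\mathrm{err}_w(S)<\tau$ after `CERTIFY`$(w,\tau)$.

Let $h(I)$ be $1/2$ on undecided models, $-1/2$ on undecided non-models and 0 elsewhere. Then $P_w[F]-\hat P_w=\mathbb E_w[h]$, which has absolute value at most $\mathrm{gap}_w(S)/2$. Its derivative in $w_x$ is $\mathbb E_{w[x\leftarrow1]}[h]-\mathbb E_{w[x\leftarrow0]}[h]$. This has absolute value at most

$$\tfrac12\,\mathrm{gap}_{w[x\leftarrow1]}(S)+\tfrac12\,\mathrm{gap}_{w[x\leftarrow0]}(S)=\mathrm{gap}_{w[x\leftarrow1/2]}(S)<\tau.$$

The size bound is Theorem 1 with $\beta=2$. ∎

*Proof of Theorem 2.* Call the steps between two resets a *phase*. For a phase $J$, the union $O_J=\bigcup_{t\in J}O_t$ is an exploration with certified error at most $\tau/2$ throughout $J$. By Corollary 2, our exploration costs at most $2\kappa\,c(O_J)$ during $J$. We build it once and use it at most $R$ times, so the phase costs at most $4\kappa R\,c(O_J)$.

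Let $a_J=\sum_{t\in J}c(O_t\setminus O_{t-1})$. For the first phase, $c(O_J)\le a_J$.

Any other phase has a preceding phase $J'$ of exactly $R$ steps. For each $t\in J'$, every entry of $O_J$ either belongs to $O_t$ or was inserted during $J'\cup J$. Summing over $t\in J'$ gives

$$R\,c(O_J)\le\sum_{t\in J'}c(O_t)+R\,(a_{J'}+a_J).$$

Hence $\sum_JR\,c(O_J)$ is at most twice the running cost of the schedule. Multiplying by $4\kappa$ proves the theorem. ∎

## C Proofs of Theorems 3 and 4

Both proofs use the chains of Example 1 and a *selector* with $K$ exits. A selector is a list of $K-1$ entries whose $j$-th variable has weight $1/(K-j+1)$. The true branch of entry $j$ is exit $j$. False branches continue along the list, and the last one is exit $K$. Each exit has probability $1/K$.

*Proof of Theorem 3.* Let $\ell$ be large. Give each exit $\kappa$ children, each the head of its own chain of length $K\kappa\ell$. The graph has width $\kappa$. Take $\tau=1$.

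Run the algorithm for $K\kappa\ell-1$ expansions. No chain is complete, so the gap is still 1. There are $K\kappa$ chains, so in one of them the $\ell$-th entry has not been expanded. Modify the graph by marking both branches of that entry $\bot$, keeping the variables and weights unchanged. The algorithm makes the same first $K\kappa\ell-1$ expansions on the modified graph, and so needs at least $K\kappa\ell$.

Let $O^{lb}=\emptyset$, and let $O^{ub}$ consist of the selector and the shortened chain. Then $\mathrm{gap}_w(O)=1-1/K=\tau/\beta$ and $\|O\|=\kappa(\ell+K-1)$. Since $\beta/(\beta-1)=K$, the claim follows once $\ell/(\ell+K-1)\ge1-\eta$. ∎

*Proof of Theorem 4.* We use the following result [Manurangsi, 2017, Lemma 9]. Assume the Small Set Expansion Hypothesis and fix $\delta>0$. For a bipartite graph with $N$ vertices per side, it is NP-hard to distinguish whether it contains a biclique with $(1/2-\delta)N$ vertices per side, or none with $\delta N$ vertices per side.

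Choose $\delta$ such that $(2-\eta)(1/2+2\delta)\le1-\delta$, and let $\ell=\lceil1/\delta\rceil$. Create a chain of length $\ell$ for each right vertex, and a selector with one exit for each left vertex. The children of an exit are the heads of the chains of its *non*-neighbours. Put $\varepsilon=1/2+\delta$ and $s=(1/2+2\delta)N\ell$.

Suppose there is a large biclique $A\times B$. Let $O^{lb}$ consist of the selector and all chains below the exits in $A$, and let $O^{ub}=\emptyset$. None of these chains belongs to $B$, so $\|O\|\le N+(1/2+\delta)N\ell\le s$. The gap is at most $1-|A|/N\le\varepsilon$.

Conversely, suppose a pair has gap at most $(2-\eta)\varepsilon\le1-\delta$ and cost at most $(2-\eta)s\le(1-\delta)N\ell$. No interpretation of positive probability can be refuted. Hence at least $\delta N$ exits have all their chains complete in $O^{lb}$. By the cost bound, at least $\delta N$ chains are incomplete. These left and right vertices form a biclique. ∎

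## D Proof of Theorem 5

### D.1 The Construction

We may assume that $\varphi$ has $N$ variables and at most $N$ clauses, that each clause has three distinct variables, and that $N$ is large. Put

$$\sigma=\delta/72,\qquad M=N^{\lceil8/\delta\rceil},\qquad k=\lceil3\log_2M\rceil,\qquad m=Mk.$$

For fixed even $D\ge4$ and all large $m$, one can construct in polynomial time a $D$-regular graph on $m$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda=2\sqrt{D-1}+1$ [Alon, 2021]. Fix $D$ with $\lambda/D<\sigma/3$, and let $B$ be the bipartite double cover of this graph. By the expander mixing lemma, sets $X$ and $Y$ on opposite sides of $B$ are joined by at least $D|X||Y|/m-\lambda\sqrt{|X||Y|}$ edges. Hence:

$(*)$ *Any two sets of at least $\sigma m/3$ vertices on opposite sides of $B$ are joined by an edge.*

Take one copy of $B$ for each variable $y$ of $\varphi$. Its left vertices belong to the literal $y$ and its right vertices to $\neg y$. The variables of $F$ are the edges of all copies, so $n=DNm$. The *parity* of a vertex is the sum modulo 2 of its $D$ edges.

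Divide the vertices of each literal $l$ into $M$ groups of $k$. Let $T_{l,j}$ state that some vertex in group $j$ of $l$ has parity 1. Define

$$F=\bigwedge_{C\in\varphi}\ \bigwedge_{j=1}^MF_{C,j},\qquad F_{C,j}=\bigvee_{l\in C}T_{l,j}.$$

Each $F_{C,j}$ has $3kD=O(\log N)$ variables, so it can be written in CNF in polynomial time. It is false with probability $2^{-3k}$. For large $N$, we have $NM2^{-k}\le N/M^2\le1/n$. A union bound gives $P[F]\ge1-1/n$.

### D.2 The Satisfiable Case

Fix a satisfying assignment of $\varphi$. Let $L$ be the conjunction of all $T_{l,j}$ for which $l$ is true. Then $L\models F$, and $P[L]\ge1-NM2^{-k}\ge1-1/n$.

The formula $L$ uses only one side of each copy of $B$, so each variable occurs in exactly one of its parities. Read the variables group by group and vertex by vertex. It suffices to remember the current parity and whether the current group is already satisfied. This gives an OBDD of size $O(n)$.

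### D.3 The Unsatisfiable Case

Put $\ell=\sigma m/3$. A *box* is a nonempty set of interpretations of the form $A_1\times\dots\times A_r$. Here the variables are partitioned into $r$ blocks of size at most $\ell$, and $A_h$ is a set of assignments to block $h$. Different boxes may use different partitions.

**Lemma 2.** *The models of a DNNF of size $s$ are a union of at most $(O(sn))^{2n/\ell}$ boxes.*

*Proof.* Assume the circuit is satisfiable. Remove constants and make all gates binary. By inserting conjuncts $x\vee\neg x$, make the children of each disjunction mention the same variables, and make the root mention all variables. The result has $s'=O(sn)$ gates.

A *proof tree* starts at the root and keeps both children of each conjunction and one child of each disjunction. It has one leaf per variable. The models are exactly the interpretations spelled by proof trees.

Process a proof tree from the leaves upwards. Mark a gate when at least $\ell/2$ leaves below it are not below an earlier mark. The gates are binary, so there are then fewer than $\ell$ such leaves. The set $\Gamma$ of marked gates has at most $2n/\ell$ members. Cutting the tree at $\Gamma$ gives pieces with fewer than $\ell$ literal leaves each.

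Now consider all proof trees that contain every gate of $\Gamma$. Two gates of a proof tree are comparable exactly when their variable sets meet, and acyclicity fixes which one is the ancestor. So the arrangement of the pieces and their variable sets are the same in all these trees. Choosing each piece from any of them again gives a proof tree containing $\Gamma$. The models spelled by these trees therefore form a box.

Every model lies in such a box, and there are at most $(s'+1)^{2n/\ell}$ choices of $\Gamma$. ∎

**Lemma 3.** *If $\varphi$ is unsatisfiable, every box $Q$ of models of $F$ satisfies*

$$P[Q]\le\exp\big(-\tfrac12M\,2^{-6\sigma k}\big).$$

*Proof.* Call a vertex *local* if all its edges lie in one block of $Q$, and call that block its *colour*. Call a literal *local* if at least $\sigma m$ of its vertices are local.

*Step 1: opposite literals are not both local.* Suppose they are, and let $X$ and $Y$ be their sets of local vertices. The vertices of $X$ have disjoint edge sets, so each colour occurs at most $\ell=\sigma m/3$ times in $X$.

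Collect colours until they cover at least $\sigma m/3$ vertices of $X$. They cover fewer than $2\sigma m/3$, so the remaining colours also cover at least $\sigma m/3$. One of these two classes of colours covers at least half of $Y$. By $(*)$, an edge joins that part of $Y$ to the part of $X$ covered by the other class. This edge lies in two different blocks, which is impossible.

*Step 2: many constraints have few local vertices.* By Step 1, some assignment of $\varphi$ makes all local literals true. It falsifies a clause $C$, which therefore contains no local literal.

Fewer than $3\sigma Mk$ vertices of the literals of $C$ are local. So there is a set $J$ of at least $M/2$ indices $j$ for which $F_{C,j}$ involves at most $6\sigma k$ local vertices. Note that the $3m$ vertices of the literals of $C$ have pairwise disjoint edge sets.

*Step 3: each such constraint reduces the probability of $Q$.* Fix $j\in J$. Let $E_{j,h}$ be the set of variables of $F_{C,j}$ in block $h$. Call an assignment to $E_{j,h}$ *missing* if no member of $A_h$ extends it. Let $\mu_{j,h}$ be the fraction of assignments that are missing.

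Draw an assignment to the variables of $F_{C,j}$ uniformly among those that make all $3k$ parities zero. Its restriction to some $E_{j,h}$ must be missing. Otherwise it would extend, block by block, to a member of $Q$ that falsifies $F$.

In this draw, the edge sets of different vertices are independent, and any proper subset of the edges of a vertex is uniform. The restriction to $E_{j,h}$ is thus uniform subject to one parity equation for each local vertex of colour $h$. There are at most $6\sigma k$ such equations, so the restriction is missing with probability at most $2^{6\sigma k}\mu_{j,h}$. A union bound gives

$$\sum_h\mu_{j,h}\ge2^{-6\sigma k}.$$

The sets $E_{j,h}$ are pairwise disjoint, and no member of $Q$ has a missing restriction. Therefore

$$P[Q]\le\prod_{j\in J}\prod_h(1-\mu_{j,h})\le\exp\big(-|J|\,2^{-6\sigma k}\big).\qquad∎$$

To conclude, note that $2^k\le2M^3$ gives $2^{6\sigma k}\le2M^{\delta/4}$. By Lemma 3, each box of models has probability at most $\exp(-M^{1-\delta/4}/4)$.

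We also have $N\le M^{\delta/8}$ and, for large $N$, $n\le M^{1+\delta/4}$. Hence $n^{1-\delta}\le M^{1-3\delta/4}$. Since $2n/\ell=6DN/\sigma$, Lemma 2 writes a DNNF $L\models F$ of size at most $2^{n^{1-\delta}}$ as a union of $\exp(O(M^{1-5\delta/8}))$ boxes of models. For large $N$,

$$P[L]\le\exp\big(-M^{1-\delta/4}/8\big)\le2^{-n^{1-\delta}}.\qquad∎$$

## E Proofs of Theorem 6 and Corollary 3

*Proof of Theorem 6.* The first draw of every round causes an expansion, so the algorithm terminates. Its stopping test uses the exact gap.

*Expansions.* Call an expansion *charged* if the gap is at least $\tau$ just before it. Since $G(S)\subseteq G(S_0)$, a draw that causes an expansion has conditional distribution $P_w[\,\cdot\mid G(S)]$. It therefore selects $u$ with probability $s(u)/\mathrm{gap}_w(S)$.

By Equation (3), the conditional expectation of $\chi(u)$ at each charged expansion is at least $1-1/\beta$. No entry is expanded twice, so these values of $\chi$ sum to at most $\|O\|$. The expected number of charged expansions is thus at most $K$.

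Uncharged expansions occur only in the last round that makes draws, after its first draw. There are at most $\gamma|S_0|$ of them, and all expansions in $S_0$ were charged. This gives the bound $(1+\gamma)K$.

*Drawing an interpretation.* Evaluating the two ACs gives, for every entry $v$, the probabilities $p_v$ of being accepted and $q_v$ of not being refuted from $v$. We sample from the root downwards, conditioning each entry on one of three events: accepted, not refuted, or undecided. The first two events factor over the children of a branch. For the third, with children $1,\dots,d$, we choose the first undecided child $j$ in proportion to the terms of

$$\prod_iq_i-\prod_ip_i=\sum_j\Big(\prod_{i<j}p_i\Big)(q_j-p_j)\prod_{i>j}q_i.$$

Earlier children are then conditioned on acceptance, and later ones on not being refuted. Variables left unassigned are drawn from $P_w$. A draw and its run through $S$ take $O(n)$ operations.

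*Running time.* Each entry has size $O(n)$. A round with $B$ draws therefore takes $O(n(|S_0|+1))=O(nB/\gamma)$ operations.

Call a draw *fresh* if the current gap exceeds half the gap at the start of its round. A fresh draw causes an expansion with probability above $1/2$, so the expected number of fresh draws is at most $2(1+\gamma)K$. Rounds with only fresh draws thus take $O(nK/\gamma)$ expected operations in total.

Every other round halves the gap, so there are at most $1+\log_2(1/\tau)$ of them. Each of these, and the final test, takes $O(n|S|)$ operations for the final $S$. Taking expectations completes the proof. ∎

*Proof of Corollary 3.* Let $S$ be the set of expanded states, initially empty. The largest probability of reaching a state outside $S$, and a strategy attaining it, can be computed from $S$ by linear programming. While this probability is at least $2\varepsilon$, let $s(u)$ be the probability under that strategy that $u$ is the first state visited outside $S$. Then apply lines 4–6 of Algorithm 1 with unit costs. On termination, $S$ is a $2\varepsilon$-core.

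For every $\varepsilon$-core $O$, each iteration has $\sum_{u\notin O}s(u)<\varepsilon\le\frac12\sum_us(u)$. So at least half of all credit goes to states of $O$, each of which receives at most one unit. Every state of $S$ has received one unit, and hence $|S|\le2|O|$. ∎
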